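\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{State Evolution for MAP Inference\\ in Trained Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-layer vector approximate message passing (ML-VAMP) performs maximum a posteriori (MAP) inference in deep generative networks, and its error is predicted by a state evolution. That prediction was proved for weights with Haar distributed singular vectors, a property that training destroys. This work gives a state evolution that survives training. Consider a network of width $N$ whose weights are within normalized Frobenius distance $\rho$ of weights whose orthogonal factors have relative entropy $H$ from the Haar measure. The biases, the singular values and $D$ parameters of the nonlinearities may be fitted to the weights in any way. For signals that are Lipschitz functions of Gaussian noise, the prediction is accurate to $O(\rho+\sqrt{H+(N+D)\log N}/N)$. For these signals, and for all i.i.d.\ inputs of finite variance, it is asymptotically exact when $\rho\to0$, $H=o(N^2)$ and $D=o(N^2/\log N)$. The dependence on $\rho$ and $H$ is optimal, and the range of $D$ is optimal up to the logarithm.
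\end{abstract}

\section{Introduction}

A generative network of even depth $L$ is a recursion that starts from $z^0_0=\phi_0(\xi_0)$ and continues with
\begin{subequations}\label{eq:net}
\begin{align}
z^0_\ell&=W_\ell z^0_{\ell-1}+b_\ell+\xi_\ell, &&\ell=1,3,\dots,L-1,\label{eq:netlin}\\
z^0_\ell&=\phi_\ell(z^0_{\ell-1},\xi_\ell), &&\ell=2,4,\dots,L.
\end{align}
\end{subequations}
The disturbances $\xi_\ell$ are independent, and $z^0_\ell\in\R^{N_\ell}$ with all widths of order $N$. An observer who knows the network sees $y=z^0_L$ and wants to recover the earlier signals. Reconstruction with a generative prior \cite{bora} has this form: the first layers are a trained model of the data and the last layers describe the measurements.

ML-VAMP \cite{fletcher}, which builds on VAMP \cite{vamp}, is an iterative method for this task. Pandit, Sahraee, Fletcher and Rangan \cite{source} studied its MAP version; see also \cite{jsait}. Their main theorem describes each iteration, as $N\to\infty$, by a scalar recursion called the state evolution (SE). It requires $W_\ell=V_\ell\Sigma_\ell V_{\ell-1}$ with independent Haar orthogonal factors $V_\ell$, and componentwise nonlinearities that are chosen without reference to those factors. In applications the weights have been trained. The estimation functions are also often learned, using the very matrices with which they will be run \cite{borgerding}.

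The theory now covers matrix-valued signals \cite{matrix}, other multi-layer iterations \cite{xu}, and non-separable functions \cite{berthier,plugin}. Finite-sample bounds were proved by Cademartori and Rush \cite{cademartori} for generalized VAMP and by Reeves \cite{reeves} for Gaussian matrices. At fixed accuracy, these bounds have failure probability $e^{-cN}$. A change of measure therefore extends them only to weight distributions of relative entropy $o(N)$, which is less than a single training vector can convey. Universality theorems \cite{dudeja,wang,lovig,gorini} admit other random matrices and some deterministic ones, under conditions such as sign invariance, independent entries or entrywise delocalization, with the nonlinearities fixed in advance. Restricted forms of training have also been studied. Gabri\'e et al.\ \cite{gabrie} train singular values with the orthogonal factors frozen. Yang and Hu \cite{yang} describe a bounded number of gradient steps on a bounded number of examples. Karan et al.\ \cite{karan} show that unrolled networks can learn the Bayes denoisers for Gaussian measurements.

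This work determines how much dependence on training the SE can tolerate, and has two main results. The first (Theorem~\ref{thm:main}) is an SE whose exceptional set of orthogonal factors has Haar measure $e^{-cN^2}$ at fixed accuracy. Outside that set, the SE holds simultaneously for all biases, all singular values, all nearby weights, and all members of a large family of non-separable nonlinearities. It therefore survives $o(N^2)$ nats of training, and in particular stochastic gradient descent or Bayesian training on $o(N)$ examples. The algorithm is unchanged. The prediction has to change, because the mean of each message must be propagated through the actual weights. The second result (Theorem~\ref{thm:sharp}) shows that the scale $N^2$ and the resulting rates cannot be improved.

The proof rests on a simple observation. The fluctuation of a message about its mean has a covariance matrix of bounded norm. A perturbation of the weights therefore acts on the fluctuation through its Frobenius norm, and averages over the signal concentrate at speed $N^2$, as spectral statistics do \cite{gz}. The means have no such property, but they consist of only $O(N)$ numbers and can be handled by a union bound. The final passage from concentration to relative entropy is the argument of \cite{russo,raginsky}.

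\section{MAP ML-VAMP on a Trained Network}

We use the algorithm of \cite{source}. It starts from $r^-_{0\ell}=0$. Iteration $k=0,\dots,N_{\rm it}-1$ has a forward pass, for $\ell=0,\dots,L-1$,
\begin{equation}\label{eq:fwd}
\hat z^+_{k\ell}=g^+_{k\ell}(r^+_{k,\ell-1},r^-_{k\ell}),\qquad
r^+_{k\ell}=\frac{\hat z^+_{k\ell}-\alpha^+_{k\ell}r^-_{k\ell}}{1-\alpha^+_{k\ell}},
\end{equation}
and a reverse pass, for $\ell=L-1,\dots,0$,
\begin{equation}\label{eq:rev}
\hat z^-_{k\ell}=g^-_{k,\ell+1}(r^+_{k\ell},r^-_{k+1,\ell+1}),\qquad
r^-_{k+1,\ell}=\frac{\hat z^-_{k\ell}-\alpha^-_{k\ell}r^+_{k\ell}}{1-\alpha^-_{k\ell}}.
\end{equation}
The argument $r^+_{k,-1}$ is absent, and $r^-_{k+1,L}$ stands for $y$. We say that layer $\ell$ \emph{emits} $z^0_\ell$ and $r^+_{k\ell}$ to the right and $r^-_{k+1,\ell-1}$ to the left. The \emph{trajectory} $\bx$ is the stack of all signals $z^0_\ell$, messages $r^\pm_{k\ell}$ and estimates $\hat z^\pm_{k\ell}$. The coefficients $\alpha^\pm_{k\ell}$ may depend on the network but, for now, not on $y$. Corollary~\ref{cor:emp} treats the empirical divergences used in \cite{source}.

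In a linear layer, $\xi_\ell\sim\mathcal N(0,\sigma_\ell^2I)$ with $\sigma_\ell\ge0$. The MAP estimation functions with precisions $\gamma^\pm$, which may differ between updates, are
\begin{equation}\label{eq:glin}
g^-_{k\ell}(r^+,r^-)=r^++\frac{W_\ell\T S^{-1}d}{\gamma^+},\qquad
g^+_{k\ell}(r^+,r^-)=r^--\frac{S^{-1}d}{\gamma^-},
\end{equation}
where $d=r^--W_\ell r^+-b_\ell$ and $S=(\sigma_\ell^2+1/\gamma^-)I+W_\ell W_\ell\T/\gamma^+$. In the even layers we allow any Lipschitz maps, componentwise or not. Fix $L$, $N_{\rm it}$ and a constant $K\ge1$. Let $N\ge2$ and $N/K\le N_\ell\le KN$.

\begin{assumption}\label{as:maps}
For even $\ell$, the maps $\phi_\ell$ and $g^\pm_{k\ell}$ depend on a parameter $\theta$ in a subset $\Theta$ of the unit ball of $\R^D$. Each such map $f(\cdot;\theta)$ is $K$-Lipschitz and satisfies
\[
\|f(0;\theta)\|\le K\sqrt N,\qquad
\|f(x;\theta)-f(x;\theta')\|\le N^K(1+\|x\|)\|\theta-\theta'\|.
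\]
\end{assumption}

\begin{assumption}\label{as:noise}
The vector $\xi=(\xi_0,\dots,\xi_L)$ satisfies $\E\|\xi\|^2\le KN$. For some $\kappa\ge1$ and $\eta\in[0,1]$, there are a $\kappa$-Lipschitz map $\Lambda$ and a coupling of $\xi$ with a standard Gaussian vector $\zeta$ such that $\E\|\xi-\Lambda(\zeta)\|^2\le\eta^2N$.
\end{assumption}

Gaussian disturbances have $\eta=0$. Suppose instead that each $\xi_\ell$ has $O(N)$ i.i.d.\ coordinates with a fixed law of finite variance, possibly sparse or discrete. Each coordinate can be written as a function of a standard normal variable, and Lipschitz functions are dense in Gaussian $L^2$. Assumption~\ref{as:noise} then holds for every $\eta\in(0,1]$, with $\kappa$ independent of $N$.

A \emph{configuration} is a choice of $(W,b,\theta,\gamma,\alpha)$ with $\theta\in\Theta$ and
\[
\|W_\ell\|_{\rm op}\le K,\quad \|b_\ell\|\le K\sqrt N,\quad \gamma^\pm\in[1/K,K],\quad
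|\alpha^\pm_{k\ell}|\le K,\quad |1-\alpha^\pm_{k\ell}|\ge1/K.
\]
Training selects a configuration. A fresh $\xi$ then generates the signal to be inferred.

\section{State Evolution with Mean Vectors}

In the SE, each layer performs its usual computation, but every vector it receives is replaced by a \emph{surrogate}, marked by $\sharp$. The surrogate has the same mean vector as the original and a simpler fluctuation. The configuration is fixed throughout this section, and expectations do not average over the weights. For random vectors in $\R^n$ write
\[
\langle A,B\rangle=n^{-1}\E[(A-\E A)\T(B-\E B)].
\]
For odd $\ell$, let $\phi_\ell$ denote the affine map \eqref{eq:netlin}.

\begin{definition}\label{def:se}
A state evolution consists of numbers $\mu_{k\ell}$ and, for each $\ell<L$, two centered Gaussian families $(P^0_\ell,P^+_{0\ell},P^+_{1\ell},\dots)$ and $(Q^-_{1\ell},Q^-_{2\ell},\dots)$ of vectors in $\R^{N_\ell}$. Each family is i.i.d.\ across coordinates, and the $2L$ families and $\xi$ are mutually independent. In the order of the algorithm, set
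\begin{align*}
Z_\ell&=\phi_\ell(Z^\sharp_{\ell-1},\xi_\ell),\\
R^+_{k\ell}&=\big[g^+_{k\ell}(R^{+\sharp}_{k,\ell-1},R^{-\sharp}_{k\ell})-\alpha^+_{k\ell}R^{-\sharp}_{k\ell}\big]/(1-\alpha^+_{k\ell}),\\
R^-_{k+1,\ell}&=\big[g^-_{k,\ell+1}(R^{+\sharp}_{k\ell},R^{-\sharp}_{k+1,\ell+1})-\alpha^-_{k\ell}R^{+\sharp}_{k\ell}\big]/(1-\alpha^-_{k\ell}).
\end{align*}
Here arguments with layer index $-1$ are absent, $R^{-\sharp}_{0\ell}=0$, $R^{-\sharp}_{k+1,L}=Z_L$, and otherwise
\begin{equation}\label{eq:sur}
Z^\sharp_\ell=\E Z_\ell+P^0_\ell,\quad
R^{+\sharp}_{k\ell}=\E R^+_{k\ell}+P^+_{k\ell},\quad
R^{-\sharp}_{k\ell}=\E R^-_{k\ell}+\mu_{k\ell}(Z_\ell-\E Z_\ell)+Q^-_{k\ell}.
\end{equation}
The following must hold with respect to $\langle\cdot,\cdot\rangle$.
\begin{enumerate}
\item[(i)] The family $(P^0_\ell,P^+_{0\ell},\dots)$ has the same Gram matrix as $(Z_\ell,R^+_{0\ell},\dots)$. The family $(Q^-_{k\ell})_k$ has the same Gram matrix as $(R^-_{k\ell}-\mu_{k\ell}P^0_\ell)_k$.
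\item[(ii)] For $k\ge1$, $R^+_{k\ell}$ is orthogonal to $Q^-_{k\ell}$. For $k\ge0$, $R^-_{k+1,\ell}-\mu_{k+1,\ell}P^0_\ell$ is orthogonal to $P^0_\ell$ and $P^+_{k\ell}$.
\end{enumerate}
A configuration is \emph{matched} if it has a state evolution with all $|\mu_{k\ell}|\le K$. The trajectory $\bx$ is a function of the even-layer disturbances and the vectors emitted by the linear layers. The \emph{SE trajectory} $\bX$ is the same function evaluated at the surrogates of those vectors.
\end{definition}

The definition is recursive, and (ii) is the usual Onsager condition written as a regression, as in \cite{reeves}. It says that $\alpha^+_{k\ell}$ is the regression coefficient of the output of $g^+_{k\ell}$ on $Q^-_{k\ell}$. Likewise, $\alpha^-_{k\ell}$ and $(1-\alpha^-_{k\ell})\mu_{k+1,\ell}$ are the coefficients of the output of $g^-_{k,\ell+1}$ on $P^+_{k\ell}$ and $P^0_\ell$. By Stein's lemma these coefficients can be chosen bounded in terms of the Lipschitz constants. (For degenerate Gaussians, add a small independent Gaussian to the arguments and take a subsequential limit.) For continuously differentiable $g$, one can take $\alpha$ to be the expected normalized divergence. So, after enlarging $K$, the only restriction is that $\alpha$ stay away from $1$. This corresponds to \cite[Assumption~1]{source}.

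The weights enter the SE only through their singular values and their action on finitely many mean vectors. If the biases vanish, the maps are odd and $\xi$ is symmetric, then all the means are zero. For componentwise maps and i.i.d.\ disturbances, Definition~\ref{def:se} then reduces to the scalar recursion of \cite{source}, apart from the coefficients $\mu_{k\ell}$.

Both differences from \cite{source} are needed. For the means, let $z^0_0\sim\mathcal N(\mathbf 1,I)$, $b_1=0$, and let $W_1$ be Haar orthogonal. Multiplying $W_1$ by one reflection produces a matrix that fixes $\mathbf 1$. This rank-one update keeps the singular values, yet it moves the average coordinate of $z^0_1$ from about $0$ to about $1$. As for $\mu$, the recursion printed in \cite{source} corresponds to $\mu_{k\ell}=1$, which general estimation functions do not satisfy. For example, take $L=2$, a noiseless orthogonal layer with $b_1=0$, $y=2z^0_1$ and $g^-_{02}(r,y)=(r+y)/2$. With the divergences as coefficients, $r^-_{10}=2z^0_0$. A coefficient of this kind appears in the analysis of mismatched VAMP by Takahashi and Kabashima \cite{takahashi}.

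\section{Analysis in the Large System Limit}

Performance is measured by a test function $\psi$ of the trajectory such that
\begin{equation}\label{eq:psi}
|\psi(x)-\psi(x')|\le\frac KN\big(\sqrt N+\|x\|+\|x'\|\big)\|x-x'\|.
\end{equation}
This includes the mean squared error (MSE) $N^{-1}\|z^0_\ell-\hat z^\pm_{k\ell}\|^2$ and coordinate averages of pseudo-Lipschitz functions of order two. We allow $\psi$ to depend on $\theta$, provided that $|\psi(x;\theta)-\psi(x;\theta')|\le N^K(1+\|x\|^2)\|\theta-\theta'\|$.

Let $\nu$ be the Haar probability measure on $\mathbb O=\prod_{\ell<L}O(N_\ell)$. For $V=(V_0,\dots,V_{L-1})\in\mathbb O$, define
\[
\rho(W,V)=\frac1{\sqrt N}\sum_{\ell\text{ odd}}\min_{\Sigma_\ell}\|W_\ell-V_\ell\Sigma_\ell V_{\ell-1}\|_F,
\]
where $\Sigma_\ell$ ranges over nonnegative rectangular diagonal matrices. From now on, $C$ denotes constants that depend only on $K$, $L$ and $N_{\rm it}$.

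\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:maps} and~\ref{as:noise} hold, and fix $\psi$. There is a measurable function $h:\mathbb O\to[0,\infty)$, with $\nu(h>s)\le e^{-s}$ for all $s\ge0$, that has the following property. For every $V\in\mathbb O$ and every matched configuration,
\begin{equation}\label{eq:main}
\E_\xi\big|\psi(\bx)-\E\psi(\bX)\big|\le C\eps,\qquad
\eps:=\eta+\kappa\left(\rho(W,V)+\frac{\sqrt{h(V)+(N+D)\log N}}{N}\right).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The function $h$ does not depend on the configuration. Hence the configuration may be chosen after seeing $V$, and the law of $V$ may itself be changed.

\begin{corollary}\label{cor:info}
Let $V$ and a matched configuration have any joint distribution, independent of $\xi$, and let $H=\KL(\mathrm{Law}(V)\,\|\,\nu)$. Then the expectation of the left side of \eqref{eq:main} is at most
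\begin{equation}\label{eq:info}
C\left[\eta+\kappa\left(\E\rho(W,V)+\frac{\sqrt{H+(N+D)\log N}}{N}\right)\right].
\end{equation}
For disturbances with i.i.d.\ coordinates from fixed laws of finite variance, this expectation tends to zero whenever $\E\rho\to0$, $H=o(N^2)$ and $D=o(N^2/\log N)$.
\end{corollary}
\begin{proof}
The tail bound gives $\int e^{h/2}\,d\nu\le2$. The Donsker--Varadhan inequality then gives $\E h(V)\le2H+2\log2$, and \eqref{eq:info} follows from Jensen's inequality. For the last claim, let $N\to\infty$ and then $\eta\to0$.
\end{proof}

The weight model of \cite{source} is the case $H=\rho=D=0$. Here are three further cases. In each, the trained configuration is assumed to be matched, and so to obey the stated bounds.

\emph{Gradient descent and low-rank adaptation.} Start from weights of norm at most $K$ with Haar factors $V$, and add any matrices of rank at most $m$. Then $H=0$ and $\rho\le C\sqrt{m/N}$. The gradient in $W_\ell$ of the loss of one example has rank at most one. So this covers stochastic gradient descent with $m$ example gradients in total, whatever the step sizes. For $D\le N$, the error is at most $C[\eta+\kappa\sqrt{(m+\log N)/N}]$.

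\emph{Bayesian training.} Draw $V$ from the law proportional to $e^{-\mathcal L(V)}\nu(dV)$, and let $W_\ell=V_\ell\Sigma_\ell V_{\ell-1}$. Suppose that $\mathcal L\ge0$ is the total loss on $m$ training vectors and that $\int\mathcal L\,d\nu\le KmN$. Then $H\le-\log\int e^{-\mathcal L}d\nu\le KmN$, and the same bound holds.

\emph{Learned nonlinearities.} The biases, the singular values and $o(N^2/\log N)$ parameters of the prior, the activations and the estimation functions may be fitted to the given weights by any method, with unlimited data.

We finally return to the coefficients of \cite{source}. There, each $\alpha^\pm_{k\ell}$ is replaced by the normalized divergence $a^\pm_{k\ell}=N_\ell^{-1}\operatorname{tr}(\partial\hat z^\pm_{k\ell}/\partial r^\mp_{k\ell})$ of the estimation function at its current arguments. In a linear layer this is a constant. Let $\bx^{\rm emp}$ be the resulting trajectory.

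\begin{corollary}\label{cor:emp}
Suppose also that the estimation functions of the even layers are continuously differentiable, and that the corresponding functions $\sqrt N a^\pm_{k\ell}$ satisfy Assumption~\ref{as:maps}. Then $h$ can be chosen so that, for every $V$ and every matched configuration whose coefficients $\alpha$ are the expected divergences in the SE,
\[
\Prob_\xi\big(|\psi(\bx^{\rm emp})-\E\psi(\bX)|>\delta\big)\le C\eps/\delta,\qquad 0<\delta\le1.
\]
A division by zero is counted as a failure.
\end{corollary}
\begin{proof}See Appendix~\ref{app:emp}.\end{proof}

\section{Sharpness in an Inpainting Problem}\label{sec:sharp}

Let $L=2$, let $N$ be even, and let $M$ be the projection on the first $N/2$ coordinates of $\R^N$. For an orthogonal matrix $W$, consider
\[
z^0_0=M\xi_0,\qquad z^0_1=Wz^0_0,\qquad y=Mz^0_1,\qquad \xi_0\sim\mathcal N(0,I).
\]
Run one iteration with the MAP estimation functions, all precisions equal to $1$, and the divergences as coefficients. Let $\psi=N^{-1}\|z^0_0-\hat z^-_{00}\|^2$. The assumptions hold with $\kappa=1$, $\eta=0$, $D=0$ and an absolute constant $K$.

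\begin{theorem}\label{thm:sharp}
For every orthogonal $W$, this configuration is matched and $\E\psi(\bX)=1/4$. Let $0<\lambda\le1/4$.
\begin{enumerate}
\item[(a)] There is a law of $V$ with $H\le\lambda^2N^2$ for which $W=V_1V_0$ gives $\E\psi(\bx)\ge1/4+\lambda/9$.
\item[(b)] For Haar $V$, there is an orthogonal $W=W(V)$ with $\rho(W,V)\le\lambda$ and $\E\psi(\bx)\ge1/4+\lambda/9$.
\item[(c)] There is a family of priors with $D=N^2$ such that, for every orthogonal $W$, some member gives $\psi(\bx)=0$ and $\E\psi(\bX)=1/4$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

Thus the terms $\sqrt H/N$ and $\rho$ in \eqref{eq:info} are optimal up to constants. In particular, $H=o(N^2)$ cannot be weakened to $H\le cN^2$ for any $c>0$. All means in the example are zero and all singular values are one, so no other prediction based on those data could be exact.

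\section*{Conclusions}

Once mean vectors are tracked, ML-VAMP follows a state evolution after any training that puts $o(N^2)$ nats into the singular vectors, and this order is sharp. The result does not cover training that moves the weights by a fixed fraction of their norm, and Theorem~\ref{thm:sharp} shows that more information would be needed there. Our framework also differs from \cite{source} in some technical respects. The signal is random, the activations are Lipschitz rather than pseudo-Lipschitz, convergence is in mean, and the iterates are described in the coordinates of the network. As in \cite{source}, the depth and the number of iterations are fixed and the estimation functions are Lipschitz. The last condition excludes the discontinuous MAP estimation function of a noiseless ReLU from both analyses.

\appendices

\section{Standard Tools}

By induction over the updates, $\E\|\bx\|^2$ and the second moments of all SE vectors are at most $CN$. The left side of \eqref{eq:main} is thus at most $C$, so we may assume that $N$ exceeds any given constant. We use the following results. Here $|A|=(A\T A)^{1/2}$ and $\|\cdot\|_1$ is the trace norm.

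\begin{enumerate}
\item[(F1)] \emph{Gaussian Poincar\'e inequality.} For standard Gaussian $\zeta$, $\operatorname{Var}f(\zeta)\le\E\|\nabla f(\zeta)\|^2$.
\item[(F2)] \emph{Talagrand's inequality} \cite{talagrand}. A law with relative entropy $H$ from the standard Gaussian law can be coupled to it with mean squared distance at most $2H$.
\item[(F3)] \emph{Concentration on $\mathbb O$} \cite[Thm.~5.17]{meckes}. Give $\mathbb O$ the metric $(\sum_\ell\|V_\ell-V'_\ell\|_F^2)^{1/2}$, and let $n=\min_\ell N_\ell$. Under the uniform law on any connected component, a $1$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-(n-2)s^2/24}$.
\item[(F4)] \emph{Matrix inequalities.} We have $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$ \cite{araki}. For positive semidefinite $A,B$, we have $\|A-B\|_F^2\le\|A^2-B^2\|_1$ \cite{powers}. The ordered singular values of $A$ and $B$ differ by at most $\|A-B\|_F$ in Euclidean norm (Mirsky's inequality).
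\end{enumerate}

Set $\tau=\kappa+\eta\sqrt N\ge1$. By (F1) and Assumption~\ref{as:noise}, a $1$-Lipschitz function of $\xi$ has variance at most $\tau^2$. If $\Gamma$ is an independent standard Gaussian array, conditioning on $\xi$ gives
\begin{equation}\label{eq:var}
\operatorname{Var}f(\xi,\Gamma)\le2\tau^2\quad\text{for every $1$-Lipschitz $f$.}
\end{equation}

\section{A General Recursion with Haar Matrices}

We need a finite-sample form of SE for Haar matrices. Since it will be applied to every configuration, its constants must not depend on the conditioning of the SE covariances. The proof starts from the usual sequential conditioning \cite{vamp,lu}.

Consider steps $t=1,\dots,T$ with $T\le C$. Each step has a \emph{type} $a=(\ell,\pm)$, of dimension $n_a=N_\ell$. Put $U_t=V_\ell$ for type $(\ell,+)$ and $U_t=V_\ell\T$ for type $(\ell,-)$. We call these two types \emph{opposite}, and write $\bar a$ for the type opposite to $a$.

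\begin{lemma}\label{lem:haar}
Let $V\sim\nu$, and let $\omega$ be independent of $V$ with the law of $\xi$. Let
\[
q_t=\Phi_t(\omega,p_1,\dots,p_{t-1}),\qquad p_t=U_tq_t,
\]
where $\Phi_t$ is $C$-Lipschitz and $\|\Phi_t(0)\|\le C\sqrt N$. Let $G_1,\dots,G_T$ be centered, jointly Gaussian and independent of $\omega$, and set $Y_t=\Phi_t(\omega,G_1,\dots,G_{t-1})$. Suppose that
\begin{enumerate}
\item[(a)] $\E[G_sG_t\T]=n_a^{-1}\E[Y_s\T Y_t]\,I$ if $s,t$ both have type $a$, and $\E[G_sG_t\T]=0$ if their types differ;
\item[(b)] $\E[G_s\T Y_t]=0$ if $s<t$ have opposite types.
\end{enumerate}
Then $(\omega,p)$ and $(\omega,G)$ can be coupled, with the same $\omega$, so that $\E\|p-G\|^2\le C(\tau^2+\log N)$.
\end{lemma}

\begin{proof}
\emph{Step 1: conditioning.} We construct unit vectors $e_t$ and $o_t=U_te_t$. Let $\mathcal H_t$ be the span of the earlier $e_s$ of the same type as $t$ and the earlier $o_s$ of the opposite type. The action of $U_t$ on $\mathcal H_t$ is determined by the earlier pairs $(e_s,o_s)$. Choose a unit vector $e_t\perp\mathcal H_t$, as a function of $(\omega,o_1,\dots,o_{t-1})$, with $q_t\in\mathcal H_t+\R e_t$. Given these variables, each matrix is uniform subject to its known action. Hence $o_t$ is uniform on the unit sphere of $(U_t\mathcal H_t)^\perp$.

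We may therefore generate $o_t$ by projecting a fresh standard Gaussian vector $\zeta_t$ on this space and normalizing. The space has codimension at most $T$, so $\E[\|\sqrt{n_a}\,o_t-\zeta_t\|^2\mid\omega]\le C$. Let $E_a$, $O_a$ and $\Gamma_a$ have columns $e_t$, $o_t$ and $\zeta_t$, for the $T_a$ steps of type $a$. The matrices $E_a$ and $O_a$ have orthonormal columns. For $t$ of type $a$,
\begin{equation}\label{eq:decomp}
q_t=\sqrt{n_a}\,E_ac_t+w_t,\qquad p_t=\sqrt{n_a}\,O_ac_t+U_tw_t,
\end{equation}
where $c_t\in\R^{T_a}$, and $w_t$ is the projection of $q_t$ on the span of the earlier $o_s$ of type $\bar a$.

Choose deterministic $\lambda_t\in\R^{T_a}$ with $\lambda_s\T\lambda_t=\E[Y_s\T Y_t]/n_a$ for $s,t$ of type $a$. By induction, $\|\lambda_t\|\le C$. Writing $a(s)$ for the type of $s$, define
\[
\mathcal E_t=\E\min_J\sum_{s\le t}N\|c_s-J_{a(s)}\lambda_s\|^2+\sum_{s\le t}\E\|w_s\|^2,\qquad \mathcal E_0=0,
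\]
where $J=(J_a)$ ranges over $\prod_aO(T_a)$.

\emph{Step 2: a coupling.} Fix $t\in\{0,\dots,T\}$. Take an $N^{-1/2}$-net of $\prod_aO(T_a)$ with at most $N^C$ points, and let $J$ minimize the first sum in $\mathcal E_t$ over the net. The expected value of that sum is at most $2\mathcal E_t+C$. For each fixed point $J'$ of the net, $(\Gamma_aJ'_a)_a$ is standard Gaussian given $\omega$. Summing over $J'$ shows that the conditional law of $(\Gamma_aJ_a)_a$ has density at most $N^C$ with respect to the standard Gaussian law.

Apply (F2) conditionally on $\omega$. On an extension of the probability space, we obtain a standard Gaussian array $\Gamma'$, independent of $\omega$, such that
\begin{equation}\label{eq:B}
\E[\|B_a\|_F^2\mid\omega]\le C\log N,\qquad B_a:=\sqrt{n_a}\,O_aJ_a-\Gamma'_a.
\end{equation}
By (a), we can realize the Gaussian vectors as $G_s=\Gamma'_{a(s)}\lambda_s$ for all $s$. For $s$ of type $a$, \eqref{eq:decomp} gives
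\[
p_s-G_s=\sqrt{n_a}\,O_a(c_s-J_a\lambda_s)+B_a\lambda_s+U_sw_s.
\]
With $\beta=\mathcal E_t+\tau^2+\log N$, it follows that
\begin{equation}\label{eq:close}
\E\|p_s-G_s\|^2\le C\beta\quad(s\le t),\qquad \E\|q_s-Y_s\|^2\le C\beta\quad(s\le t+1).
\end{equation}
We will show that $\mathcal E_{t+1}\le C\beta$ for $t<T$. Induction then gives $\mathcal E_T\le C(\tau^2+\log N)$, and \eqref{eq:close} at $t=T$ proves the lemma. Let $a$ be the type of step $t+1$.

\emph{Step 3: the vector $w_{t+1}$.} Write $Y=Y_{t+1}$. Then
\begin{equation}\label{eq:w}
\|w_{t+1}\|\le\|O_{\bar a}\T q_{t+1}\|
\le\|q_{t+1}-Y\|+\frac{\|B_{\bar a}\|_F\|Y\|}{\sqrt{n_a}}+\frac{\|(\Gamma'_{\bar a})\T Y\|}{\sqrt{n_a}}.
\end{equation}
We have $\|Y\|\le C(\sqrt N+\|\omega\|+\|\Gamma'\|_F)$ and $\|B_{\bar a}\|_F\le C\sqrt N+\|\Gamma'\|_F$. On the event $\|\Gamma'\|_F^2\le C_0N$, use \eqref{eq:B}. For large $C_0$, the complement contributes a bounded amount, by the chi-square tail bound and the independence of $\Gamma'$ and $\omega$. So the middle term of \eqref{eq:w} has second moment at most $C\log N$.

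Next let $z$ be a column of $\Gamma'_{\bar a}$, and put $\chi=z\T Y/\sqrt{n_a}$. The conditional mean of $z$ given $(\omega,G_1,\dots,G_t)$ is a scalar linear combination of the $G_s$ of type $\bar a$ with $s\le t$. Thus $\E\chi=0$ by (b). By (F1),
\[
\E\operatorname{Var}(\chi\mid\omega)\le C\,\E(\|Y\|^2+\|z\|^2)/n_a\le C.
\]
Also $\E[\chi\mid\omega]$ is $C$-Lipschitz in $\omega$, so its variance is at most $C\tau^2$. Altogether, $\E\|w_{t+1}\|^2\le C\beta$.

\emph{Step 4: the coefficients.} Let $\mathbf c$, $\boldsymbol\lambda$ and $\mathbf Y$ have columns $c_s$, $\lambda_s$ and $Y_s$, for the steps $s\le t+1$ of type $a$. Since $|E_a\mathbf c|=|\mathbf c|$, we obtain from \eqref{eq:decomp}, \eqref{eq:close}, Step 3 and (F4) that
\[
\E\big\|\sqrt{n_a}\,|\mathbf c|-|\mathbf Y|\big\|_F^2\le C\beta.
\]
By (F4), the entries of $|\mathbf Y|$ are $C$-Lipschitz in $(\omega,\Gamma')$. With $A=\E|\mathbf Y|$, \eqref{eq:var} gives $\E\||\mathbf Y|-A\|_F^2\le C\tau^2$. Moreover,
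\[
n_a|\boldsymbol\lambda|^2-A^2=\E\big[(|\mathbf Y|-A)^2\big]
\]
is positive semidefinite with trace at most $C\tau^2$. So (F4) gives $\|\sqrt{n_a}\,|\boldsymbol\lambda|-A\|_F^2\le C\tau^2$. Hence $N\,\E\||\mathbf c|-|\boldsymbol\lambda|\|_F^2\le C\beta$.

The matrices $\mathbf c$ and $\boldsymbol\lambda$ have $T_a$ rows and at most $T_a$ columns. Their polar decompositions give a $J_a\in O(T_a)$ with $\|\mathbf c-J_a\boldsymbol\lambda\|_F=\||\mathbf c|-|\boldsymbol\lambda|\|_F$. The minimum in $\mathcal E_{t+1}$ separates over types, and the other types contribute what they did to $\mathcal E_t$. Therefore $\mathcal E_{t+1}\le C\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Reduction to Lipschitz Test Functions}

Let $\pi$ be the projection on a centered ball of radius $C\sqrt N$, where the radius exceeds $\E\|\bx\|$ and $\E\|\bX\|$ for all matched configurations. The trajectory $\bx$ is $C$-Lipschitz in $\xi$, and $\bX$ is $C$-Lipschitz in $\xi$ and an independent standard Gaussian array. Since $\|\bx-\pi\bx\|\le|\|\bx\|-\E\|\bx\||$, \eqref{eq:var} gives $\E\|\bx-\pi\bx\|^2\le C\tau^2$, and likewise for $\bX$. By \eqref{eq:psi} and the Cauchy--Schwarz inequality, replacing $\psi$ by $\psi\circ\pi$ changes the left side of \eqref{eq:main} by at most $C\tau/\sqrt N\le C\eps$. We therefore assume that $\psi$ is $CN^{-1/2}$-Lipschitz in $x$ and $N^C$-Lipschitz in $\theta$.

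\subsection{A Recursion with Pinned Means}

List the vectors emitted by the linear layers as $v_1,v_2,\dots$, in the order in which they are computed. Equations \eqref{eq:net}--\eqref{eq:glin} take the form
\begin{equation}\label{eq:true}
v_t=A_t(W)f_t(\xi,v_{<t})+d_t,\qquad \bx=F(\xi,v).
\end{equation}
Here $d_t$ is the deterministic contribution of the bias. The vector $f_t$ stacks the two inputs of the linear update, each of which is a block of $\bx$ or a centered noise vector $\xi_\ell$. The maps $f_t$ and $F$ are $C$-Lipschitz and do not involve $W$ or $b$. The blocks of $A_t(W)$ are polynomials in $W_\ell$, $W_\ell\T$ and $S^{-1}$ with bounded coefficients, and $S\succeq I/K$. So, for weights of operator norm at most $K$,
\begin{equation}\label{eq:A}
\|A_t(W)\|_{\rm op}\le C,\qquad \|A_t(W)-A_t(W')\|_F\le C\|W-W'\|_F.
\end{equation}

For deterministic vectors $u=(u_t)$, define the \emph{pinned recursion}
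\begin{equation}\label{eq:pin}
v_t=u_t+A_t(W)\big(f_t(\xi,v_{<t})-\E_\xi f_t(\xi,v_{<t})\big),\qquad \bx^{\rm pin}(W)=F(\xi,v).
\end{equation}
Its dependence on $(u,\theta,\gamma,\alpha)$ is suppressed.

\begin{lemma}\label{lem:frob}
Let $\tilde\bx^{\rm pin}$ be the pinned trajectory with $\xi$ replaced by $\Lambda(\zeta)$. For weights of operator norm at most $K$,
\[
\|\bx^{\rm pin}(W)-\tilde\bx^{\rm pin}(W)\|_{L^2}\le C\eta\sqrt N,\qquad
\|\tilde\bx^{\rm pin}(W)-\tilde\bx^{\rm pin}(W')\|_{L^2}\le C\kappa\|W-W'\|_F.
\]
\end{lemma}
\begin{proof}
Centering is a contraction in $L^2$, so the first bound follows by induction on $t$. For the second, let primes refer to $W'$. Along the recursion, $f_t$ is a $C\kappa$-Lipschitz function of $\zeta$. By (F1), its covariance matrix is at most $C\kappa^2I$. Hence $\E\|B(f_t-\E f_t)\|^2\le C\kappa^2\|B\|_F^2$ for every matrix $B$. Now
\[
v_t-v'_t=(A_t-A'_t)(f_t-\E f_t)+A'_t\big(f_t-f'_t-\E(f_t-f'_t)\big).
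\]
By \eqref{eq:A}, $\|v_t-v'_t\|_{L^2}\le C\kappa\|W-W'\|_F+C\|v_{<t}-v'_{<t}\|_{L^2}$, and induction finishes the proof.
\end{proof}

\subsection{Uniform Concentration}

Let $\vartheta=(u,\theta,\gamma,\alpha,\Sigma)$ range over the following set. The parameters $\theta,\gamma,\alpha$ obey the bounds for a configuration. Each $\Sigma_\ell$ is rectangular diagonal with entries in $[0,K]$. Finally, $\|u\|\le C\sqrt N$, with $C$ large enough to include the means of the SE of every matched configuration. Write $W(V)=(V_\ell\Sigma_\ell V_{\ell-1})_\ell$ and $\bx_\vartheta(V)=\bx^{\rm pin}(W(V))$. With $V'\sim\nu$, define
\begin{align*}
\Delta(V)=\sup_\vartheta\Big\{&\big|\E_\xi\psi(\bx_\vartheta(V))-\E_{V',\xi}\psi(\bx_\vartheta(V'))\big|\\
&+N^{-1/2}\big\|\E_\xi\bx_\vartheta(V)-\E_{V',\xi}\bx_\vartheta(V')\big\|\Big\}.
\end{align*}
This is a bounded supremum of continuous functions of $V$, so it is measurable. Put
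\[
\eps_s=\eta+\kappa N^{-1}\sqrt{s+(N+D)\log N}.
\]

\begin{lemma}\label{lem:conc}
There is a constant $C_1$ such that $\nu(\Delta>C_1\eps_s)\le e^{-s}$ for all $s\ge0$. In particular, $\int\Delta^2d\nu\le C\eps_0^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:frob}, replacing $\xi$ by $\Lambda(\zeta)$ changes $\Delta$ by at most $C\eta$. Make this replacement. Let $\varphi$ be $\psi$ or one of the functions $x\mapsto e\T x/\sqrt N$ with $\|e\|=1$. By Lemma~\ref{lem:frob}, $\Psi(V)=\E_\zeta\varphi(\bx_\vartheta(V))$ is $C\kappa N^{-1/2}$-Lipschitz on $\mathbb O$. Multiplying one factor by a fixed reflection moves $V$ by $2$. The means of $\Psi$ on different components therefore differ by at most $C\kappa N^{-1/2}$, and (F3) gives
\begin{equation}\label{eq:tail}
\nu\Big(\Big|\Psi-\int\Psi\,d\nu\Big|>C\kappa\frac{\sqrt{s'+N}}N\Big)\le2e^{-s'},\qquad s'\ge0.
\end{equation}
The pair $(\vartheta,e)$ lies in a ball of radius $C\sqrt N$ in dimension at most $D+CN$. By Assumption~\ref{as:maps} and induction in \eqref{eq:pin}, $\Psi(V)$ is $N^C$-Lipschitz in this pair, uniformly in $V$. So a net with at most $\exp(C(N+D)\log N)$ points approximates every $\Psi$ uniformly to within $1/N$. Apply \eqref{eq:tail} on the net with $s'=s+C'(N+D)\log N$, and take a union bound. Integrating the tail gives the second claim.
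\end{proof}

Define $h(V)=\min\{s\ge0:\Delta(V)\le C_1\eps_s\}$. By Lemma~\ref{lem:conc}, $\nu(h>s)\le e^{-s}$.

\subsection{SE Analysis with Fresh Haar Matrices}

Fix a matched configuration and its SE. Let $v_t^\sharp$ be the surrogate of $v_t$, and set
\[
u_t=\E v^\sharp_t,\qquad m_t=\E f_t(\xi,v^\sharp_{<t}).
\]
Surrogates preserve means and the linear layers are affine, so
\begin{equation}\label{eq:um}
u_t=A_t(W)m_t+d_t.
\end{equation}
Let $\Sigma_\ell$ carry the singular values of $W_\ell$, in any order. This specifies $\vartheta$. We hold it fixed and draw $V'\sim\nu$ independently of $\xi$.

\begin{lemma}\label{lem:fresh}
There is a coupling with $\|\bx_\vartheta(V')-\bX\|_{L^2}\le C\eps_0\sqrt N$.
\end{lemma}
\begin{proof}
First consider the recursion with deterministic centering,
\begin{equation}\label{eq:ref}
v^{\rm ref}_t=u_t+A_t(W(V'))\big(f_t(\xi,v^{\rm ref}_{<t})-m_t\big),\qquad \bx^{\rm ref}=F(\xi,v^{\rm ref}).
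\end{equation}
By \eqref{eq:netlin} and \eqref{eq:glin}, linear layer $\ell$ acts on its centered inputs as follows. It multiplies inputs from the left by $V'_{\ell-1}$, and inputs from the right and $\xi_\ell$ by $(V'_\ell)\T$. It performs its update with weight $\Sigma_\ell$ and zero bias. It then multiplies outputs to the right by $V'_\ell$, and outputs to the left by $(V'_{\ell-1})\T$. Let $\omega$ be $\xi$ with each odd block replaced by $(V'_\ell)\T\xi_\ell$. Then $\omega$ has the law of $\xi$ and is independent of $V'$.

Thus every vector passing from a layer $\ell$ to layer $\ell+1$ is multiplied by $V'_\ell$, and every vector passing back is multiplied by $(V'_\ell)\T$. The SE mean is subtracted when a vector leaves an even layer and added when it enters one. Make each rightward passage a step of type $(\ell,+)$, and write $p^0_\ell=V'_\ell q^0_\ell$ for the step that carries the signal. For a leftward passage, let $\tilde r$ be the vector to be multiplied and $\mu$ the corresponding coefficient in \eqref{eq:sur}. Write
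\[
(V'_\ell)\T\tilde r=\mu q^0_\ell+(V'_\ell)\T(\tilde r-\mu p^0_\ell),
\]
and make the last product a step of type $(\ell,-)$. This puts \eqref{eq:ref} in the form of Lemma~\ref{lem:haar}. Take for $G$ the Gaussian vectors of Definition~\ref{def:se}. By \eqref{eq:sur}, the $C$-Lipschitz map that sends $(\omega,p)$ to $\bx^{\rm ref}$ sends $(\omega,G)$ to a copy of $\bX$.

We check the hypotheses of Lemma~\ref{lem:haar}. For steps emitted by an even layer, the $Y_t$ are the centered versions of the vectors $Z$, $R^+$ and $R^--\mu P^0$ in Definition~\ref{def:se}. For steps emitted by linear layer $\ell$, they are the same vectors computed with $\Sigma_\ell$ in place of $W_\ell$. Write $W_\ell=O\Sigma_\ell O'$ with $O,O'$ orthogonal. Multiply the family $P_{\ell-1}$ by $O'$, and the family $Q_\ell$ and $\xi_\ell$ by $O\T$. This preserves their joint law. It converts the computation with $W_\ell$ into the one with $\Sigma_\ell$, rotating all vectors on the left of the layer by $O'$ and all those on the right by $O\T$. The inner products in (i) and (ii) are therefore unchanged.

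Hypothesis (a) now follows from (i). For (b), note that $R^+_{k\ell}$ depends on the family $Q_\ell$ only through $Q^-_{k\ell}$. Similarly, $R^-_{k+1,\ell}$ depends on the family $P_\ell$ only through $(P^0_\ell,P^+_{k\ell})$. Any other member of the family is a scalar linear combination of these vectors plus an independent centered vector. So (b) follows from (ii). Lemma~\ref{lem:haar} gives a coupling with
\begin{equation}\label{eq:refX}
\|\bx^{\rm ref}-\bX\|_{L^2}\le C(\tau+\sqrt{\log N})\le C\eps_0\sqrt N.
\end{equation}

It remains to compare \eqref{eq:ref} with the pinned recursion for the same $(V',\xi)$. Let $f_t$ and $f_t^{\rm ref}$ denote the inputs in the two recursions, and let $\E$ average over both $V'$ and $\xi$. Then
\begin{align*}
v_t-v_t^{\rm ref}&=A_t(W(V'))\big[(f_t-f_t^{\rm ref})-(\E_\xi f_t-m_t)\big],\\
\E_\xi f_t-m_t&=(\E_\xi f_t-\E f_t)+\E(f_t-f^{\rm ref}_t)+(\E f_t^{\rm ref}-m_t).
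\end{align*}
In the second line, the first term has norm at most $\sqrt N\Delta(V')$, and the last has norm at most $C\eps_0\sqrt N$ by \eqref{eq:refX}. Lemma~\ref{lem:conc} therefore gives
\[
\|v_t-v_t^{\rm ref}\|_{L^2}\le C\|v_{<t}-v^{\rm ref}_{<t}\|_{L^2}+C\eps_0\sqrt N.
\]
Induction and \eqref{eq:refX} complete the proof.
\end{proof}

\subsection{Return to the Trained Weights}

Fix any $V\in\mathbb O$ and any matched configuration. Take the minimizers in the definition of $\rho(W,V)$, and replace their diagonal entries by the singular values of $W_\ell$, arranged in the same order. By Mirsky's inequality, the resulting $\Sigma_\ell$ satisfy
\[
\|W-W(V)\|_F\le2\rho(W,V)\sqrt N.
\]
Form $\vartheta$ as in the preceding subsection. Although $\vartheta$ depends on $V$, it is one of the points in the supremum that defines $\Delta$.

Lemma~\ref{lem:fresh} compares $\bX$ with $\bx_\vartheta(V')$. The bound $\Delta(V)\le C_1\eps_{h(V)}$ compares the expectations for $\bx_\vartheta(V')$ with those for $\bx_\vartheta(V)$. Lemma~\ref{lem:frob} compares $\bx_\vartheta(V)$ with $\bx^{\rm pin}(W)$. Adding the three errors gives
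\begin{equation}\label{eq:three}
\big|\E_\xi\psi(\bx^{\rm pin}(W))-\E\psi(\bX)\big|+N^{-1/2}\big\|\E_\xi\bx^{\rm pin}(W)-\E\bX\big\|\le C\eps.
\end{equation}
By \eqref{eq:um}, the pinned recursion with weights $W$ can be written as
\[
v_t=A_t(W)f_t(\xi,v_{<t})+d_t+A_t(W)(m_t-\E_\xi f_t).
\]
The last term has norm at most $C\eps\sqrt N$ by \eqref{eq:three}. Comparison with \eqref{eq:true} shows that $\|\bx-\bx^{\rm pin}(W)\|\le C\eps\sqrt N$ for every $\xi$. Hence $|\E_\xi\psi(\bx)-\E\psi(\bX)|\le C\eps$. Finally, \eqref{eq:var} gives $\operatorname{Var}\psi(\bx)\le C\tau^2/N\le C\eps^2$. This proves \eqref{eq:main}.\hfill$\square$

\section{Proof of Corollary~\ref{cor:emp}}\label{app:emp}

Apply Theorem~\ref{thm:main} to $\psi$ and to each divergence of an even layer, regarded as a function of the trajectory. This gives functions $h_1,\dots,h_j$ with $j\le C$. The function $h=(\max_ih_i-\log j)_+$ has the required tail and, after increasing $C$, works for all of them. We may assume $\eps\le1$.

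Let $\bx$ be the run with the matched coefficients, and let $d$ be the sum of $|a^\pm_{k\ell}-\alpha^\pm_{k\ell}|$ along this run. Then $\E_\xi d\le C\eps$. By Chebyshev's inequality, $\|\xi\|\le(\sqrt K+1)\sqrt N$ except with probability $\tau^2/N\le C\eps$. On this event, $\|\bx\|\le C\sqrt N$.

Suppose that the two runs differ by at most $Cd\sqrt N$ before some update. The divergences are $KN^{-1/2}$-Lipschitz, so the empirical coefficient in that update is within $C'd$ of $\alpha$. If $d$ is below a small constant, this coefficient is at distance at least $1/(2K)$ from $1$, and the runs differ by at most $C''d\sqrt N$ after the update. By induction, $|\psi(\bx^{\rm emp})-\psi(\bx)|\le Cd$ on these events. Markov's inequality, applied to $d$ and to $|\psi(\bx)-\E\psi(\bX)|$, finishes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The MAP estimation functions are $g^+_{00}(r)=Mr/2$ and $g^-_{02}(r,y)=My+(I-M)r$, together with
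\[
g^+_{01}(r^+,r^-)=(Wr^++r^-)/2,\qquad g^-_{01}(r^+,r^-)=(r^++W\T r^-)/2.
\]
The first has normalized divergence $1/4$ and the others have $1/2$. The forward messages vanish, $r^-_{11}=2y$, and $\hat z^-_{00}=r^-_{10}/2=W\T y$. Therefore
\begin{equation}\label{eq:mse}
\E_\xi\psi(\bx)=N^{-1}\|(I-M)WM\|_F^2.
\end{equation}
In the SE, $P^0_0$ and $P^0_1$ have coordinate variance $1/2$. We have $R^-_{11}=P^0_1+(2M-I)P^0_1$, where $2M-I$ is orthogonal with trace zero. So (ii) holds with $\mu_{11}=1$, and $Q^-_{11}$ has variance $1/2$. Next, $R^-_{10}=P^0_0+W\T Q^-_{11}$, so $\mu_{10}=1$ and $Q^-_{10}$ has variance $1/2$. The predicted estimate is $(Z_0+Q^-_{10})/2$, whose MSE is $1/4$.

Put $n=N/2$ and $\delta=4\lambda\le1$. Let $t_1,\dots,t_n$ be the principal angles between the ranges of $M$ and $WM$, and put $s_i=\sin^2t_i$. Then \eqref{eq:mse} equals $N^{-1}\sum_is_i$, which has mean $1/4$ for Haar $W$. In both (a) and (b), we start from the angles of a Haar matrix and multiply each $\tan t_i$ by $\sqrt{1+\delta}$. This replaces $s_i$ by
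\[
\frac{(1+\delta)s_i}{1+\delta s_i}\ge s_i+\frac\delta2s_i(1-s_i).
\]
For Haar $W$, let $\Pi=WMW\T$. The sum $\sum_is_i(1-s_i)$ is the squared Frobenius norm of an off-diagonal $n\times n$ block of $\Pi$. The entry $\Pi_{11}$ has law $\mathrm{Beta}(N/4,N/4)$, and $\sum_{j\ne1}\Pi_{1j}^2=\Pi_{11}-\Pi_{11}^2$ has mean $N/(4(N+2))$. By symmetry,
\[
\E\sum_is_i(1-s_i)=\frac{N^3}{16(N+2)(N-1)}\ge\frac N{18}.
\]
The expected MSE thus increases by at least $\delta/36=\lambda/9$. It remains to realize this change of angles in the two ways claimed.

(a) Multiply the lower left $n\times n$ block of a standard Gaussian $N\times N$ matrix $\Gamma$ by $\sqrt{1+\delta}$, and orthonormalize the columns to obtain $W$. For $\delta=0$ this produces a Haar matrix. The tangents of the principal angles are the singular values of $\sqrt{1+\delta}\,\Gamma_{21}\Gamma_{11}^{-1}$, where $\Gamma_{11}$ and $\Gamma_{21}$ are the original left blocks. So they are multiplied as required. By the data processing inequality, the relative entropy of $W$ from the Haar measure is at most
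\[
\frac{n^2}2\big(\delta-\log(1+\delta)\big)\le\frac{n^2\delta^2}4=\lambda^2N^2.
\]
Take $V_0$ Haar and independent of $W$, and set $V_1=WV_0\T$. The pair $V$ has the same relative entropy as $W$.

(b) The cosine-sine decomposition of the Haar matrix $V_1V_0$ is
\[
V_1V_0=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix}
\begin{pmatrix}\cos t&-\sin t\\ \sin t&\cos t\end{pmatrix}
\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix},
\]
with $t=\operatorname{diag}(t_i)$ and $A_j,B_j\in O(n)$. Obtain $W$ by changing the angles as above. The derivative of $\arctan(e^x\tan t_i)$ in $x$ is at most $1/2$, so each angle moves by at most $\frac14\log(1+\delta)\le\lambda$. Hence $\|W-V_1V_0\|_F^2\le2n\lambda^2$, and $\rho(W,V)\le\lambda$.

(c) Let $\Theta$ be the set of $N\times N$ matrices of operator norm at most $N^{-1/2}$. Put $\phi_0(\xi_0;\theta)=\sqrt N\theta\xi_0$ and $g^+_{00}(r;\theta)=N\theta\theta\T r/2$, which satisfy Assumption~\ref{as:maps}. For $\sqrt N\theta=W\T M$, we get $y=z^0_1$ and $\hat z^-_{00}=z^0_0$. The SE calculation used only $\E Z_0=0$ and $\E\|Z_0\|^2=N/2$, so it still gives $1/4$.\hfill$\square$

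\end{document}
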